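# Robustly Solving Arbitrary Polynomial Equations in $k$ Unknown Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that fits a noisy tensor by any prescribed polynomial in $k$ unknown vectors, matrices or higher-order tensors, to within a factor $1+\gamma$ of the optimal Frobenius error, for any fixed $k$, $\gamma$ and degree. The noise is arbitrary, and the unknowns need satisfy no genericity, conditioning, positivity or norm assumption. Special cases include sums of powers of quadratic forms, best approximation by tensors of given strength or partition rank, and the moment equations of Gaussian mixtures. We also prove a dimension-free Łojasiewicz inequality: approximate solutions of a fixed system of such equations are close to exact ones. As an application, we obtain a robust proper learner for a general class of Gaussian latent variable models with overlapping components, whether discrete or continuous, identifiable or not.

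## 1 Introduction

### 1.1 Background and Motivation

The method of moments has three steps: estimate the moment tensors, find parameters that reproduce the estimates, and argue that these parameters describe nearly the right distribution. Following [DKK+16, LRV16], the first step can be carried out when an $\epsilon$-fraction of the data is corrupted, with a Frobenius error that does not depend on the dimension $d$. The other two steps must then absorb this error without losing any factor of $d$. In fixed dimension, Belkin and Sinha [BS10] handled both steps for all models whose moments are polynomials in the parameters. In high dimensions, they have been handled one model at a time.

The main difficulty appears when the parameters are matrices. The fourth Hermite tensor of a centered Gaussian mixture with covariances $I+S_i$ is proportional to $\sum_i w_i\,\mathrm{Sym}(S_i\otimes S_i)$, or, as a polynomial, to $\sum_i w_i(x^\top S_ix)^2$. Symmetrization destroys the low rank on which standard decomposition algorithms rely.

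Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala [BDJ+22] observed that randomly collapsing two modes of this tensor still reveals each $S_i$, up to a small Frobenius error plus a low-rank error. This is a central step of their robust algorithm for arbitrary Gaussian mixtures. Their analysis uses positive weights and bounded parameters, and it removes the low-rank error using facts specific to Gaussian mixtures. Liu and Moitra [LM21] concurrently gave a different argument, also specific to this model. When they later needed nearly optimal error [LM22], they remarked that the moment equations appear to have no algorithmically useful structure, and solved a relaxation instead.

We show that no property of the particular equations is needed, and so answer the following question affirmatively.

**Question 1.1.** Can every system of polynomial equations in a constant number of unknown tensors be solved in polynomial time, under arbitrary noise, with nearly optimal error?

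### 1.2 Our Results

We write tensors as polynomials, so that multiplication is the symmetrized tensor product. The variables $x_1,\dots,x_d$ may be divided into blocks. One block gives symmetric tensors, and one block per mode gives ordinary tensors. The *type* $a$ of a monomial is the vector of its degrees in the blocks, and $|a|$ is its total degree. Let $R_a$ be the real span of the monomials of type $a$. Its elements are called *forms*.

**Definition 1.2 (The Two Settings).** An unknown of type $a$ ranges over a space $V_a$, and errors are measured in a norm $\|\cdot\|$.

- In the *Frobenius setting*, $V_a=R_a$ and $\|\sum_\alpha c_\alpha x^\alpha\|^2=\sum_\alpha \alpha!\,c_\alpha^2$. For a symmetric $m$-tensor $T$, this gives $\|\langle T,x^{\otimes m}\rangle\|=\sqrt{m!}\,\|T\|_F$.
- In the *Gaussian setting*, $V_a=\bigoplus_{a'\le a}R_{a'}$ and $\|p\|^2=\mathbb E_{g\sim\mathcal N(0,I)}\,p(g)^2$.

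The squared norm of a tuple is the sum of the squared norms of its entries.

**Definition 1.3 (Polynomial Systems).** A *$(k,r,D)$-system*, where $r\le D$, consists of:

- at most $k$ types $a_i$ on at most $D$ blocks, with $1\le|a_i|\le r$;
- a nonempty set $\Theta\subseteq\mathbb R^k$ of scalar parameters, defined by at most $k$ non-strict polynomial inequalities of degree at most $D$;
- a tuple $\Phi(\theta,u)$ of at most $k$ real polynomials. Each has degree at most $D$ in $\theta$, and weighted degree at most $D$ in $u$ when $u_i$ has weight $|a_i|$.

Given a target tuple $T$ of polynomials in $x$ of degree at most $D$, let
$$\mathrm{OPT}=\inf\{\|\Phi(\theta,A)-T\| : \theta\in\Theta,\ A_i\in V_{a_i}\}.$$

Our main result is the following.

**Theorem 1.4 (Main Result).** In either setting, there is a randomized algorithm that takes a $(k,r,D)$-system and a target $T$, with rational coefficients of total bit length $\ell$, and parameters $\gamma,\delta\in(0,1)$. With probability at least $0.9$, it outputs $\hat\theta\in\Theta$ and $\hat A_i\in V_{a_i}$, with real algebraic coordinates, such that
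$$\|\Phi(\hat\theta,\hat A)-T\|\le(1+\gamma)\,\mathrm{OPT}+\delta .$$
If $\Phi(\theta,A)=T$ has an exact solution, then with the same probability the output is one. The running time is
$$\exp\big(C_D(k/\gamma)^{c_r}\big)\cdot\mathrm{poly}\big(d^D,\ell,\log(1/\delta)\big),$$
where $C_D$ depends only on $D$ and $c_r=(2r)^{O(r)}$.

**Discussion.**

1. *Sums of Powers.* Taking $\Phi=\sum_i\theta_iu_i^m$ gives a nearly best approximation of any tensor by $k$ powers of quadratic, or higher-degree, forms. The weights may be signed and the terms may nearly cancel. The moment equations of a Gaussian mixture are another instance, with $r=2$.

2. *Strength and Partition Rank.* Take $\Phi=\sum_{i\le k}u_iu_i'$ and try all choices of types. This gives a $(1+\gamma)$-approximation by tensors of real strength, or partition rank, at most $k$, with no increase in $k$. It also computes both ranks exactly, in randomized fixed-parameter time for tensors of fixed order.

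3. *Polynomial Features.* In the Gaussian setting, let all coefficients of $\Phi$ be scalar parameters. We obtain a nearly best $L^2$ approximation of $T$ by an unknown polynomial in a fixed number of unknown low-degree features.

4. *Running Time.* The exponent of $d$ is independent of $k$ and $\gamma$. Under the Exponential Time Hypothesis, exponential dependence on a power of $k$ and on a power of $1/\gamma$ is necessary already for $r=1$ and $D=3$ [SWZ19].

5. *Scope.* The equations may use sums and products, but not contractions such as matrix multiplication.

**Robust Identifiability.** The third step of the method of moments also has a general solution.

**Theorem 1.5 (Dimension-Free Łojasiewicz Inequality).** For every system in the Frobenius setting there is a $c>0$ such that the following holds in every dimension and for all $0<\delta\le c$. Suppose that $\theta\in\Theta$, that $|\theta|,\|A\|\le\delta^{-c}$, and that $\|\Phi(\theta,A)\|\le\delta$. Then there are $\theta'\in\Theta$ and $A'_i\in R_{a_i}$ with
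$$\Phi(\theta',A')=0\qquad\text{and}\qquad|\theta-\theta'|+\|A-A'\|\le\delta^c .$$

Applied to a difference of two moment maps, this says that two parameter settings with close moments are close to two settings with identical moments. It plays, for arbitrary models, the role of the identifiability theorems proved for Gaussian mixtures in [LM21] and [BDJ+22, Theorem 9.1]. Our proof gives no explicit value of $c$.

**Robust Proper Learning.** Let $\Delta_k$ denote the probability simplex in $\mathbb R^k$.

**Definition 1.6 (Latent Gaussian Models).** Fix distributions $\pi_1,\dots,\pi_k$ of a pair $(\phi,\psi)\in\mathbb R^k\times\Delta_k$, each with $\mathbb E\,e^{t|\phi|}<\infty$ for some $t>0$. A *model* with these priors has weights $\theta\in\Delta_k$, vectors $\mu_0,\dots,\mu_k\in\mathbb R^d$ and positive definite matrices $\Sigma_1,\dots,\Sigma_k$. It draws $j\sim\theta$, then $(\phi,\psi)\sim\pi_j$, and outputs
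$$X\sim\mathcal N\Big(\mu_0+\sum_i\phi_i\mu_i,\ \sum_i\psi_i\Sigma_i\Big).$$
For $B\ge1$, it is in *$B$-standard position* if $\|\mu_i\|_2\le B$, $\|\Sigma_i-I\|_F\le B$ and $\Sigma_i\succeq I/B$ for all $i$. It is *$B$-bounded* if some invertible affine map puts it in this position.

Point-mass priors give Gaussian mixtures. Other priors give mixtures of skew-normal distributions, mixtures of factor analyzers with non-Gaussian factors, partial-membership models, and data near a curved surface with a position-dependent noise covariance.

**Theorem 1.7 (Robustly Learning Latent Gaussian Models).** For any priors and any $B$, there are a constant $c>0$ and an algorithm with the following guarantee. It draws $\mathrm{poly}(d/\epsilon)$ samples from any distribution within total variation distance $\epsilon$ of an unknown $B$-bounded model $\mathcal M$ on $\mathbb R^d$, and uses $\mathrm{poly}(d/\epsilon)$ arithmetic operations. With probability at least $0.9$, it outputs a model $\widehat{\mathcal M}$ with the same priors such that $d_{\rm TV}(\mathcal M,\widehat{\mathcal M})=O(\epsilon^c)$. All constants and exponents depend only on the priors and $B$.

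No identifiability, separation or lower bound on the weights is assumed. Boundedness says that the components overlap, which is the case in which clustering does not help. For finite Gaussian mixtures, [BDJ+22] remove such an assumption by partial clustering. We do not remove it for general priors.

### 1.3 Related Prior Work

Song, Woodruff and Zhong [SWZ19] obtained $(1+\gamma)$-approximations for tensor rank, improving a constant-factor result of [BCV14]. See [MWZ24] for Tucker and tensor-train decompositions. In these problems the high-dimensional unknowns are vectors. We borrow from [SWZ19] the strategy of altering an unknown optimal solution, one piece at a time, until it lies in a computable subspace.

For sums of powers of higher-degree forms, Garg, Kayal and Saha [GKS20] gave an algorithm for exact, non-degenerate inputs and asked for noise tolerance. The algorithms of [BHKX22, CGK+24] tolerate small noise for random or well-conditioned summands. These works allow far more summands than we do, but do not cover worst-case instances. Recent work on exact reconstruction includes [KST26]. For worst-case noisy inputs, the closest results are [BDJ+22, Theorem 3.1] and the subspace recovery algorithm of [ABB+24]. Both concern positive combinations of bounded parameters, and neither gives a relative-error fit. Over finite fields, exact decompositions of any fixed shape can be found in polynomial time [Bha14, BB15].

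Several of our ingredients have exact algebraic ancestors:

- Trading one polynomial for many of lower degree is the regularization scheme of [GT09, AH20]; see also [MW25].
- Differentiating a relation in order to solve for a top-degree variable appears in [Dra19, BDE19, ESS19].
- Bik, Draisma, Lampert and Ziegler [BDLZ25] show that a form of low border strength lies in an algebra generated by few of its derivatives. Our Theorem 4.2 shows that such an algebra contains a nearly optimal solution of any given system, for any target.

The proof of Theorem 1.5 combines the ultraproduct method of [ESS19] with a separation of scales in the spirit of [Kan17]. The use of Hilbert's basis theorem in Section 6 is from [BS10].

### 1.4 Organization

Section 2 collects background. Section 3 shows how to eliminate a single unknown. Sections 4, 5 and 6 prove Theorems 1.4, 1.5 and 1.7, respectively.

### 1.5 Overview of Techniques

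**Random Collapsing as a Chain Rule.** Let $T=q^2$ with $q$ a quadratic form. The quadratic part of $x\mapsto T(z+x)$ is $2q(z)\,q+\langle\nabla q(z),x\rangle^2$. This is a multiple of $q$ plus a low-rank error, as in [BDJ+22]. The same happens for any equation. Its Taylor coefficient of degree $\deg q$ is a multiple of $q$ plus terms that involve $q$ only through its lower-degree Taylor coefficients. The multiplier is the derivative of the equation with respect to $q$, evaluated at $z$.

**Finding the Right Scale.** In the worst case this multiplier is tiny, and $q$ cannot be recovered. Expand the residual at $q+h$ as $\sum_jF_jh^j$, and let $\rho$ be the largest radius at which no term exceeds the current error. Moving $q$ by $O(\rho)$ costs only a constant factor. By the maximality of $\rho$, some $j$ satisfies $\|F_{j-1}\|\le\rho\|F_j\|$. Collapsing the derived equation $F_{j-1}\approx0$ then determines $q$, modulo simpler terms, to accuracy $O(\rho)$. The accuracy that we can obtain thus matches the accuracy that we need.

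**Recursing on the Low-Rank Error.** We make the factors of the simpler terms into new unknowns. They have lower degree, so the process terminates. At the end, a nearly optimal solution is a polynomial in a few iterated Taylor coefficients of $T$. All of this takes place in the analysis. The algorithm only computes these coefficients and solves a problem whose number of variables is independent of $d$.

**From a Constant Factor to $1+\gamma$.** We re-optimize $q$ with a small quadratic penalty centered at the coarse estimate. The first-order optimality condition is a noiseless equation, which we collapse by averaging over many points. The penalty, together with the second-order condition, keeps its multiplier away from zero.

## 2 Preliminaries

**Basic Notation.** In Sections 2–4, $C$ denotes a constant that depends only on $D$ and may change from line to line. We write $\|\cdot\|_\circ$ and $\langle\cdot,\cdot\rangle_\circ$ for the norm and inner product of the Frobenius setting, extended to complex coefficients. For tuples, $F\cdot F'=\sum_lF_lF'_l$, and $|F(z)|$ is the Euclidean norm of the value at $z$. For $w\in V_a$, let $w^{\rm top}$ be its component of type $a$.

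The *Taylor coefficient* $\tau_z^ap$ is the component of type $a$ of the polynomial $x\mapsto p(z+x)$. Its *pieces* are its real and imaginary parts, taken coefficientwise. For $w\in V_a$ we have $\tau_z^aw=w^{\rm top}$.

### 2.1 Gaussian Background

In the Frobenius setting, let $z$ be a standard complex Gaussian vector and let $h_\alpha=x^\alpha$. In the Gaussian setting, let $z$ be a standard real Gaussian vector and let $h_\alpha$ be the monic Hermite polynomial $\mathrm{He}_\alpha$. In both cases, $\langle p,f\rangle=\mathbb E\,p(z)\overline{f(z)}$ and
$$\langle h_\alpha,h_\beta\rangle=\alpha!\,\mathbf 1_{\alpha=\beta},\qquad\partial^\alpha h_\beta=\tfrac{\beta!}{(\beta-\alpha)!}\,h_{\beta-\alpha},\tag{2.1}$$
where the derivative is zero unless $\alpha\le\beta$. Let $H$ be the linear map $x^\alpha\mapsto h_\alpha$. For $v\in R_a$ and $w\in V_a$, we have $Hv\in V_a$ and
$$(Hv)^{\rm top}=v,\qquad\|Hv\|=\|v\|_\circ,\qquad\langle w,Hv\rangle=\langle w^{\rm top},v\rangle_\circ .\tag{2.2}$$

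**Fact 2.1 (Hypercontractivity, see [O'D14]).** If $f$ is a vector-valued polynomial of degree $m$ in independent real Gaussians and $t\ge2$, then $(\mathbb E|f|^t)^{1/t}\le(t-1)^{m/2}(\mathbb E|f|^2)^{1/2}$.

The vector case follows from the scalar case by Minkowski's inequality. For degrees at most $2D$, the Cauchy–Schwarz and Paley–Zygmund inequalities then give
$$\mathbb E\big[|f|^2|g|^2\big]\le C\,\mathbb E|f|^2\,\mathbb E|g|^2,\qquad\Pr\big[|f(z)|\ge\|f\|/2\big]\ge1/C.\tag{2.3}$$
In particular, $\|fg\|\le C\|f\|\|g\|$.

**Lemma 2.2 (Random Taylor Coefficients).** Let $p,f$ be real polynomials and let $v\in R_a$.

1. $\mathbb E\|p(z+\cdot)\|_\circ^2\le2^{\deg p}\|p\|^2$.
2. In the Frobenius setting, $\mathbb E\big[\overline{f(z)}\langle\tau^a_zp,v\rangle_\circ\big]=\langle p,fv\rangle$.
3. In the Gaussian setting, $\mathbb E\langle\tau_z^ap,v\rangle_\circ=\langle p,Hv\rangle$.

*Proof.* Write $p=\sum_\beta p_\beta h_\beta$. By Taylor's formula and (2.1), the expectation in (1) equals
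$$\sum_\alpha\frac{\|\partial^\alpha p\|^2}{\alpha!}=\sum_\beta\beta!\,p_\beta^2\sum_{\alpha\le\beta}\binom\beta\alpha=\sum_\beta2^{|\beta|}\beta!\,p_\beta^2 .$$
Next, $\langle\tau_z^ap,v\rangle_\circ=(v(\partial)p)(z)$. In the Frobenius setting, $\partial^\alpha$ is adjoint to multiplication by $x^\alpha$, which gives (2). In the Gaussian setting, $\mathbb E\,\partial^\alpha p(z)=\langle p,h_\alpha\rangle$, which gives (3). ∎

**Random Points.** To keep the arithmetic rational, we replace each real Gaussian coordinate of $z$ by an independent finitely supported variable with rational values, rational probabilities and the same first $4D$ moments. We call the result a *random point*.

Such a variable exists. If the Gaussian moment vector were outside the convex hull of $\{(t,\dots,t^{4D}):t\in\mathbb Q\}$, a separating hyperplane would give a nonconstant nonnegative polynomial with nonpositive Gaussian mean, which is impossible. The weights in the convex combination solve a rational linear program, so they can be taken rational, and they can be found by a search that depends only on $D$.

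Every probability estimate in Section 3 uses only moments of order at most $4D$, and therefore holds for random points.

### 2.2 Real Algebraic Geometry

**Fact 2.3 ([BPR06, Chapter 13]).** Consider $s$ polynomial equations or inequalities of degree at most $m\ge2$ in $N$ variables, with rational coefficients of bit length $\ell$. In time $(sm)^{O(N)}\mathrm{poly}(\ell)$, one can decide whether they have a real solution and, if so, output a real algebraic one.

**Fact 2.4 (Łojasiewicz Inequality, [BCR98, Section 2.6]).** Let $f,g$ be continuous semialgebraic functions on a closed semialgebraic set, and suppose that $g$ vanishes wherever $f$ does. Then there is an integer $N\ge1$ such that $|g(y)|^N\le N|f(y)|(1+|y|^2)^N$ on that set.

### 2.3 Robust Estimation and Range Finding

The following facts are used only in Section 6. In the first two, we have polynomially many samples from a distribution that is $\epsilon$-close in total variation to the stated one. The algorithms run in polynomial time and, after standard amplification, succeed with probability $0.99$.

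**Fact 2.5 ([DKK+17]).** The mean of a distribution with covariance $\preceq\sigma^2I$ can be estimated to Euclidean error $O(\sigma\sqrt\epsilon)$.

**Fact 2.6 ([Kan21, Theorem 2.4]; see [BDJ+22, Fact 2.2]).** Let $Y$ be a random positive semidefinite matrix with mean $\Sigma\succ0$. Suppose that $\mathrm{Var}[\mathrm{tr}(MY)]\le\sigma^2\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2$ for all symmetric $M$, and that $\epsilon\sigma^2$ is sufficiently small. Then one can compute $\hat\Sigma$ with $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F=O(\sigma\sqrt\epsilon)$.

**Fact 2.7 (Special Case of [HMT11, Theorem 10.6]).** Let $K$ be within Frobenius distance $t$ of a matrix of rank at most $R$, and let $j\ge2R+2$. Let $\Pi$ project onto the span of $Kg_1,\dots,Kg_{2j}$, where the $g_i$ are independent standard real Gaussian vectors. Then $\mathbb E\|(I-\Pi)K\|_{\rm op}=O(t/\sqrt j)$.

## 3 Eliminating One Unknown

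In this section, we show that one unknown can be expressed through simpler objects at almost no cost in error.

Fix a type $a\ne0$, a finite list $P$ of real polynomials in $x$, and a tuple $\Gamma(u,\cdot)$ of real polynomials. For $w\in V_a$, put
$$F(w)=\Gamma(w,P),\qquad F_j(w)=\tfrac1{j!}(\partial_u^j\Gamma)(w,P),$$
so that $F(w+h)=\sum_jF_j(w)h^j$. We assume that the coefficient of $u^j$ in $\Gamma(u,P)$ has degree at most $D-j|a|$ in $x$. The same is then true of $F_j(w)$.

**Definition 3.1 (Simpler Terms).** Let $Z$ be a finite set of points and $Q$ a list of elements of $V_a$. Then $\mathcal S(Z,Q)\subseteq R_a$ is the real span of all products of type $a$, with one or more factors, in which every factor is a piece of some $\tau_z^{a'}p$ with $z\in Z$ and $a'\ne0$. Here either $p\in P$, or else $p\in Q$ and $a'\neq a$.

**Proposition 3.2 (Elimination).** Let $\xi,\beta\in(0,1)$, and let $Z$ consist of $s\ge C/(\beta\xi^4)$ independent random points. With probability at least $1-\beta$, there are $q,q^*,q'\in V_a$ such that
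$$(q')^{\rm top}\in\mathcal S(Z,\{q,q^*\})\qquad\text{and}\qquad\|F(q')\|\le(1+\xi)\inf_{w\in V_a}\|F(w)\|.$$

The constant $C$ does not depend on $\Gamma$, $P$ or $d$.

### 3.1 Elimination up to a Constant Factor

**Lemma 3.3 (Collapsing).** For every real polynomial $\Lambda(u,\cdot)$, every $w\in V_a$ and every point $z$,
$$\tau_z^a\big[\Lambda(w,P)\big]-(\partial_u\Lambda)(w,P)(z)\cdot w^{\rm top}$$
lies in the complex span of $\mathcal S(\{z\},\{w\})$.

*Proof.* Write each argument of $\Lambda$ as $p(z+x)=p(z)+\sum_{a'\ne0}\tau_z^{a'}p$. Expand $\Lambda$ about the values $p(z)$ and collect the terms of type $a$. Each is a scalar times a product of Taylor coefficients of nonzero types. The factor $\tau_z^aw=w^{\rm top}$ can only occur alone, and its coefficient is the one displayed. ∎

**Lemma 3.4 (Coarse Elimination).** Let $q\in V_a$ and $\eta=\|F(q)\|$. Suppose that $F_j(q)\ne0$ for some $j\ge1$, and define
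$$\rho=\min\big\{(\eta/\|F_j(q)\|)^{1/j}: j\ge1,\ F_j(q)\ne0\big\}.$$

1. If $h\in V_a$, $M\ge1$ and $\|h\|\le M\rho$, then $\|F_j(q+h)\|\rho^j\le CM^D\eta$ for all $j\ge0$.
2. With probability at least $1/C$ over a random point $z$, there is an $e\in R_a$ with $\|e\|_\circ\le C\rho$ and $q^{\rm top}-e\in\mathcal S(\{z\},\{q\})$.

*Proof.* Abbreviate $F_j(q)$ to $F_j$. By definition, $\|F_j\|\rho^j\le\eta$ for all $j\ge0$. Part (1) follows from (2.3) and the identity $F_j(q+h)=\sum_{i\ge j}\binom ijF_ih^{i-j}$.

For part (2), let $j$ be the least index attaining the minimum. Then
$$\|F_{j-1}\|\le\rho\|F_j\|.\tag{3.1}$$
Indeed, if $\eta>0$, then $\|F_j\|\rho^j=\eta\ge\|F_{j-1}\|\rho^{j-1}$. If $\eta=0$, then $F_{j-1}=0$.

By (2.3), we have $|F_j(z)|\ge\|F_j\|/2$ with probability at least some $p_0=p_0(D)>0$. By Lemma 2.2(1) and Markov's inequality, $\|\tau_z^aF_{j-1}\|_\circ\le C\|F_{j-1}\|$ except with probability $p_0/2$. When both events hold, put
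$$e=\frac{\mathrm{Re}\big(\overline{F_j(z)}\cdot\tau_z^aF_{j-1}\big)}{j\,|F_j(z)|^2}.$$
By (3.1), $\|e\|_\circ\le C\rho$. Now apply Lemma 3.3 to the entries of $\partial_u^{j-1}\Gamma/(j-1)!$. Every entry of $\tau_z^aF_{j-1}-jF_j(z)q^{\rm top}$ lies in the complex span of $\mathcal S(\{z\},\{q\})$. Taking the dot product with $\overline{F_j(z)}$, and then the real part, gives $q^{\rm top}-e\in\mathcal S(\{z\},\{q\})$. ∎

### 3.2 Proof of Proposition 3.2

If $\Gamma(u,P)$ does not depend on $u$, take $q=q^*=q'=0$. Otherwise, let $Lu^J$ be its leading term in $u$. The function $\|Lw^J\|$ is positive on the unit sphere of $V_a$, so $\|F(w)\|\to\infty$ as $\|w\|\to\infty$. Hence $\|F\|$ has a minimizer $q$. Let $\eta$ and $\rho$ be as in Lemma 3.4.

**Step 1: A Coarse Estimate.** With probability at least $1-\beta/2$, some point in the first half of $Z$ satisfies Lemma 3.4(2), say with the form $e_0$. Fix this half. Then $q_0=q-He_0$ satisfies
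$$\|q-q_0\|=\|e_0\|_\circ\le C\rho,\qquad q_0^{\rm top}\in\mathcal S(Z,\{q\}).$$
If $\eta=0$, then $q_0=q$, and we take $q'=q^*=q$. Assume from now on that $\eta>0$.

**Step 2: A Penalized Minimizer.** Let $\kappa=\xi\eta^2/\rho^2$, and let $q^*$ minimize
$$\mathcal J(w)=\|F(w)\|^2+\kappa\|w-q_0\|^2+\kappa\|(w-q_0)^{\rm top}\|_\circ^2$$
over $V_a$. We have $\mathcal J(q^*)\le\mathcal J(q)\le\eta^2+C\kappa\rho^2$, while $\|F(q^*)\|\ge\eta$. It follows that $\|q^*-q_0\|\le C\rho$, and hence $\|q^*-q\|\le C\rho$. Write $E_j=F_j(q^*)$. The bound on $\mathcal J(q^*)$ and Lemma 3.4(1) give
$$\|E_0\|\le(1+C\xi)\eta,\qquad\|E_j\|\le C\eta/\rho^j.\tag{3.2}$$
Differentiating $\mathcal J$ in the direction $Hv$ and using (2.2), we obtain
$$\langle E_0,E_1Hv\rangle=-2\kappa\langle(q^*-q_0)^{\rm top},v\rangle_\circ\qquad\text{for all }v\in R_a.\tag{3.3}$$

**Step 3: Collapsing the Optimality Condition.** Define a form $X(z)\in R_a$ and a real number $\sigma(z)$ by
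$$\begin{aligned}
X(z)&=\mathrm{Re}\big(\overline{E_1(z)}\cdot\tau_z^aE_0\big),&\sigma(z)&=|E_1(z)|^2&&\text{(Frobenius)},\\
X(z)&=\tau_z^a(E_0\cdot E_1),&\sigma(z)&=(E_1\cdot E_1+2E_0\cdot E_2)(z)&&\text{(Gaussian)}.
\end{aligned}$$
Write $\equiv$ for congruence modulo $\mathcal S(Z,\{q,q^*\})$. Four properties hold in both settings.

(a) $X(z)\equiv\sigma(z)(q^*)^{\rm top}$ for $z\in Z$. This is Lemma 3.3, applied to the entries of $\Gamma$ in the Frobenius setting, and to $\Gamma\cdot\partial_u\Gamma$ in the Gaussian setting.

(b) $\mathbb E X=-2\kappa(q^*-q_0)^{\rm top}$. Indeed, $\langle\mathbb EX,v\rangle_\circ=\langle E_0,E_1Hv\rangle$ by parts (2) and (3) of Lemma 2.2, and (3.3) applies.

(c) $\mathbb E\sigma\ge-\kappa$. This is clear in the Frobenius setting. In the Gaussian setting, $V_a$ contains the constants. The coefficient of $t^2$ in $\mathcal J(q^*+t)$ is $\mathbb E\sigma+\kappa$, and it is nonnegative because $q^*$ is a minimizer.

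(d) $\mathbb E\|X\|_\circ^2\le C\eta^4/\rho^2=C\kappa^2\rho^2/\xi^2$ and $\mathbb E\sigma^2\le C\eta^4/\rho^4=C\kappa^2/\xi^2$. This follows from (3.2), (2.3) and Lemma 2.2(1).

**Step 4: Averaging.** Let $\bar X$ and $\bar\sigma$ be the averages over the second half of $Z$, which is independent of $q^*$. Put $\zeta=\bar X-\mathbb EX$. By (c), (d) and Chebyshev's inequality, with probability at least $1-C/(s\xi^4)\ge1-\beta/2$,
$$\|\zeta\|_\circ\le\xi\kappa\rho/2\qquad\text{and}\qquad\bar\sigma+2\kappa\ge\kappa/2 .$$
Since $q_0^{\rm top}\equiv0$, properties (a) and (b) give
$$\bar\sigma(q^*)^{\rm top}\equiv\bar X\equiv\zeta-2\kappa(q^*)^{\rm top}.$$
Thus $(q^*)^{\rm top}\equiv e$, where $e=\zeta/(\bar\sigma+2\kappa)$ satisfies $\|e\|_\circ\le\xi\rho$. Let $q'=q^*-He$. Then $(q')^{\rm top}\equiv0$, and by (3.2),
$$\|F(q')\|\le\|E_0\|+C\sum_{j\ge1}\|E_j\|(\xi\rho)^j\le(1+C\xi)\eta .$$
Running the argument with $\xi/C$ in place of $\xi$ completes the proof. ∎

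## 4 Decomposition by Low-Dimensional Search: Proof of Theorem 1.4

In this section, we eliminate all the unknowns in turn. This places a nearly optimal solution in a small space that can be computed from $T$ alone.

**Definition 4.1 (Known Forms).** For a finite set $Z$ of points, the *known forms* $\mathcal K(Z)$ are generated by two rules, in which $z$ ranges over $Z$.

1. The pieces of $\tau_z^aT_l$ are known, for every entry $T_l$ of $T$ and $1\le|a|\le r$.
2. If $K$ is known, then so are the pieces of $\tau_z^aK$ for $1\le|a|<\deg K$.

A product of forms is *admissible for $a$* if its type equals $a$ in the Frobenius setting, or is at most $a$ in the Gaussian setting. The latter case includes the empty product. Let $W_a(Z)\subseteq V_a$ be the span of the products of known forms that are admissible for $a$.

Each known form arises from at most $r$ applications of the rules. Hence $|\mathcal K(Z)|\le Ck|Z|^r$, and $W_a(Z)$ is spanned by at most $(|\mathcal K(Z)|+1)^r$ products.

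**Theorem 4.2 (A Small Space Contains a Nearly Optimal Solution).** Fix a $(k,r,D)$-system, a target $T$, and any $\theta$ and $A_i\in V_{a_i}$. Let $Z$ consist of $n\ge C(k/\gamma)^{6^rr!}$ independent random points. With probability at least $0.99$, there are $A_i'\in W_{a_i}(Z)$ with
$$\|\Phi(\theta,A')-T\|\le(1+\gamma)\|\Phi(\theta,A)-T\|.$$

### 4.1 Algorithm

> **Algorithm 4.3 (Solving a Polynomial System).**
>
> **Input:** A $(k,r,D)$-system, a target $T$, and $\gamma,\delta\in(0,1)$.
>
> **Output:** Parameters $\hat\theta\in\Theta$ and $\hat A_i\in V_{a_i}$.
>
> **Operation:**
> 1. **Random Collapsing:** Draw $Z$ as in Theorem 4.2 and compute $\mathcal K(Z)$.
> 2. **Reduction:** Let $A_i(y)$ be the linear combination of the products spanning $W_{a_i}(Z)$ with indeterminate coefficients $y$. Expand $f(\theta,y)=\|\Phi(\theta,A(y))-T\|^2$.
> 3. **Search:** Use Fact 2.3 to find a zero of $f$ with $\theta\in\Theta$, if there is one. Otherwise, use binary search and Fact 2.3 to find a point with $\theta\in\Theta$ at which $f\le\inf f+\delta^2/4$. Output $(\theta,A(y))$.

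### 4.2 Analysis

*Proof of Theorem 4.2.* We reveal the points of $Z$ in batches and maintain a *presentation* of a current solution. It consists of a list $Y$ of real forms of positive degree, called *free*, and an expression of each $A_i$ as a linear combination of products of free and known forms that are admissible for $a_i$. Initially, the free forms are the components of the $A_i$ of each nonzero type. There are at most $m_r=Ck$ of them.

**One Step.** Let $Y_1$ be a free form of maximum degree, and let $a$ be its type. Let $P$ list the other free forms, the currently known forms and the entries of $T$. Substituting the presentation into $\Phi$ writes the residual as $\Gamma(Y_1,P)$, and $\Gamma$ satisfies the degree assumption of Section 3. Apply Proposition 3.2 with $s$ fresh points, and replace $Y_1$ by $q'$. The error grows by a factor of at most $1+\xi$.

To restore the presentation, consider the factors that occur in $\mathcal S(\cdot,\{q,q^*\})$.

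- Pieces of Taylor coefficients of $T$, or of known forms, are now known or zero.
- For another free form $Y_j$, a Taylor coefficient of degree at least $\deg Y_j$ is $Y_j$ or zero. The pieces of the lower-degree coefficients become new free forms, called *children* of $Y_j$.
- The pieces of Taylor coefficients of $q$ and $q^*$ that occur have degree less than $|a|$. They become children of $Y_1$. So do the components of $q'$ of types other than $0$ and $a$.

Now $q'$ is a linear combination of products admissible for $a$, and substituting it gives a presentation without $Y_1$. Each free form has gained at most $Cs$ children, all of smaller degree than itself. From now on the children are independent unknowns: they keep their values when their parent is later changed.

**Counting.** For $t=r,\dots,1$, phase $t$ eliminates the free forms of degree $t$. Suppose that it starts with at most $m_t$ free forms. It creates none of degree $t$, so it has at most $m_t$ steps. We take
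$$\xi=\frac\gamma{2rm_t},\qquad\beta=\frac1{100rm_t},\qquad s=\Big\lceil\frac{Cm_t^5}{\gamma^4}\Big\rceil.$$
The phase uses at most $C(m_t/\gamma)^6$ points. During the phase, each form gains at most $Cm_ts$ children, and there are at most $t-1$ generations of descendants. At most $tm_t(Cm_ts)^{t-1}$ free forms therefore remain, and we may take $m_{t-1}/\gamma=C(m_t/\gamma)^{6t}$.

In total, at most $C(k/\gamma)^{6^rr!}$ points are used. Every step succeeds with conditional probability at least $1-\beta$, so all steps succeed with probability at least $0.99$. The error grows by a total factor of at most $e^{\gamma/2}\le1+\gamma$. After phase $1$ there are no free forms, so the current $A_i$ lies in $W_{a_i}(Z)$. ∎

*Proof of Theorem 1.4.* Apply Theorem 4.2 to an exact solution if one exists, and otherwise to a solution with error at most $\mathrm{OPT}+\delta/4$. In the first case, $f$ has a zero and the algorithm finds one. In the second case, the output has error at most
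$$(1+\gamma)(\mathrm{OPT}+\delta/4)+\delta/2\le(1+\gamma)\mathrm{OPT}+\delta .$$

The polynomial $f$ has degree at most $4D$ and $N\le C(k/\gamma)^{c_r}$ variables. Its coefficients are rational, and direct expansion computes them in time $CN^{O(D)}\mathrm{poly}(d^D,\ell)$. The binary search starts from the value of $f$ at $y=0$ and a point of $\Theta$ given by Fact 2.3. By the same fact, the search takes time $(4kD)^{O(N)}\mathrm{poly}(d^D,\ell,\log(1/\delta))$. Finally, sampling the random points from fair bits in bounded time adds at most $0.01$ to the failure probability. ∎

## 5 Robust Identifiability: Proof of Theorem 1.5

We write an approximate solution in terms of forms that satisfy no approximate algebraic relation. The equations then become a fixed system in finitely many scalars, to which Fact 2.4 applies.

Suppose that the theorem fails. For each $n\ge2$, choose a counterexample $(d_n,\delta_n,\theta_n,A_n)$ for $c=1/n$. Fix a nonprincipal ultrafilter $\mathcal U$ on these indices. In this section, scalars and polynomials are sequences indexed by $n$, and we omit the index. Degrees, types and lengths of lists do not depend on $n$. Define
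$$\mathrm{ord}(p)=\lim_{\mathcal U}\frac{\log\|p_n\|}{\log\delta_n}\in[-\infty,\infty].$$
Call $p$ *moderate* if $\mathrm{ord}(p)\ge0$, and *negligible* if $\mathrm{ord}(p)>0$.

Since $\delta_n\to0$, constant factors do not affect the order. Both classes are therefore closed under sums. By Fact 2.1, a product of moderate polynomials is moderate, and it is negligible if one factor is. A scalar of order zero has a moderate inverse. By assumption, $\theta$ and $A$ are moderate and $\Phi(\theta,A)$ is negligible.

An *approximate presentation* consists of moderate real forms $Y_1,\dots,Y_m$ of degrees between $1$ and $r$, and real polynomials $G_i(y_1,\dots,y_m)$ with moderate coefficients, such that each $A_i-G_i(Y)$ is negligible. We require every monomial of $G_i$ to have type $a_i$ when $y_j$ is given the type of $Y_j$. One example is $Y=A$. Let $m_t$ count the $Y_j$ of degree $t$, and choose an approximate presentation for which $(m_r,\dots,m_1)$ is lexicographically least.

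**Lemma 5.1 (No Approximate Relations).** If a real polynomial $\Lambda(y)$ has moderate coefficients and $\Lambda(Y)$ is negligible, then all coefficients of $\Lambda$ are negligible.

*Proof.* Take a counterexample of least total degree and delete its negligible terms. It remains a counterexample, and it is not constant. Among the forms whose variables occur in $\Lambda$, say that $Y_1$ has maximum degree, and let $a$ be its type. The polynomial $\partial_1\Lambda$ has smaller degree and a non-negligible coefficient. By minimality, $E=(\partial_1\Lambda)(Y)$ has order zero.

Apply the Paley–Zygmund inequality, Lemma 2.2(1) and Markov's inequality to a complex Gaussian point. For each $n$, this gives a $z$ with
$$|E(z)|\ge\|E\|/2,\qquad\|p(z+\cdot)\|_\circ\le C'\|p\|\quad\text{for }p\in\{\Lambda(Y),Y_1,\dots,Y_m\},$$
where $C'$ does not depend on $n$. Thus the values and Taylor coefficients of the $Y_j$ at $z$ are moderate, $E(z)$ has order zero, and $\tau_z^a[\Lambda(Y)]$ is negligible.

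Expand $\tau_z^a[\Lambda(Y)]$ as in Lemma 3.3. The scalars in the expansion are polynomials in the values $Y_j(z)$ and the coefficients of $\Lambda$, so they are moderate. Divide by $E(z)$ and take real parts. Up to a negligible error, this writes $Y_1$ as a combination, with moderate coefficients, of the other $Y_j$ of type $a$ and of products of moderate forms of degree less than $|a|$. Substituting this expression into the $G_i$ removes $Y_1$ and adds only forms of lower degree. This contradicts the choice of the presentation. ∎

*Proof of Theorem 1.5.* Let $g\in\mathbb R^M$ list the coefficients of the $G_i$. The coefficients of $\Phi(\theta,G(y))$, viewed as a tuple of polynomials in $y$, form a vector $\Psi(\theta,g)$. Here $\Psi$ is a polynomial map that does not depend on $n$.

The tuple $\Phi(\theta,G(Y))$ differs negligibly from $\Phi(\theta,A)$, so it is negligible. By Lemma 5.1, so is $\Psi(\theta,g)$.

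Let $\mathcal Z$ be the zero set of $\Psi$ in $\Theta\times\mathbb R^M$. Apply Fact 2.4 on $\Theta\times\mathbb R^M$ to $|\Psi|$ and $\min\{1,\mathrm{dist}(\cdot,\mathcal Z)\}$, where the latter is $1$ if $\mathcal Z$ is empty. Since $(\theta,g)$ is moderate, it follows that $\mathcal Z$ is nonempty and contains a point $(\theta',g')$ at negligible distance from $(\theta,g)$.

Let $G'$ have coefficients $g'$, and put $A'=G'(Y)$. Then $\Phi(\theta',A')=0$ exactly, and $A-A'$ is negligible. Hence there is a $c>0$ such that $|\theta_n-\theta'_n|+\|A_n-A_n'\|\le\delta_n^c$ for infinitely many $n$. For $n>1/c$, this contradicts the choice of the $n$-th counterexample. ∎

## 6 Robust Proper Learning: Proof of Theorem 1.7

In this section, we apply the preceding tools to the Hermite moments. The one new issue is that the fitted covariances must be positive definite. This is not automatic, because the parameters need not be identifiable.

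We work in the Frobenius setting with one block. Constants in $O(\cdot)$ may depend on the priors and $B$. We assume that $\epsilon$ is smaller than a suitable such constant, since otherwise any output will do. We identify a vector $\mu$ with the form $\langle\mu,x\rangle$ and a symmetric matrix $S$ with $x^\top Sx$, and we write $S_i=\Sigma_i-I$.

### 6.1 Robust Estimation of Hermite Moments

Let $M_m=\sum_{|\alpha|=m}\mathbb E[\mathrm{He}_\alpha(X)]\,x^\alpha/\alpha!$. This is the degree-$m$ part of
$$\mathbb E\,e^{\langle X,x\rangle-|x|^2/2}=\sum_j\theta_j\,\mathbb E_{\pi_j}\exp\Big(\mu_0+\sum_i\phi_i\mu_i+\tfrac12\sum_i\psi_iS_i\Big).$$
Hence $M_m=\Phi_m(\theta,\mu,S)$ for a polynomial $\Phi_m$ that has weighted degree $m$ and does not depend on $d$.

Consider the polynomials $\Phi_m(\theta,u)-\Phi_m(\theta',u')$, for $m\ge1$, in scalar indeterminates. By Hilbert's basis theorem, there is a $D\ge2$ such that those with $m\le D$ generate the ideal of all of them. Substituting forms for the indeterminates shows that two models with the same $M_1,\dots,M_D$ have the same moments of all orders. The models have a finite exponential moment, so they are then the same distribution.

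**Lemma 6.1.** With probability at least $0.97$, we can compute in polynomial time an affine map that puts $\mathcal M$ in $O(1)$-standard position, and forms $T_1,\dots,T_D$ that satisfy $\|T_m-M_m\|=O(\sqrt\epsilon)$ in the new coordinates.

*Proof.* In standard position, $\|M_m\|=O(1)$ for $m\le2D$, by Fact 2.1. Let $p$ have degree at most $D$, and let $g\sim\mathcal N(0,I)$. Expanding $p^2$ in Hermite polynomials and using Cauchy–Schwarz gives
$$\mathbb E\,p(X)^2\le\big(\mathbb E\,p(g)^4\big)^{1/2}\Big(\sum_{m=0}^{2D}\|M_m\|^2\Big)^{1/2}=O\big(\mathbb E\,p(g)^2\big).\tag{6.1}$$
Also, the covariance $\Sigma$ of $X$ satisfies $\Sigma\succeq I/B$ and $\|\Sigma-I\|_F=O(1)$.

Let $X'$ be an independent copy of $X$, and let $M$ be symmetric. By (6.1), both $X^\top MX-\mathrm{tr}M$ and $X^\top MX'$ have second moment $O(\|M\|_F^2)$. So $(X-X')(X-X')^\top/2$ satisfies the hypothesis of Fact 2.6 with $\sigma=O(1)$. That hypothesis and its conclusion are affine invariant, so we may apply the fact in the given coordinates.

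Whiten by the resulting $\hat\Sigma$, and then center using Fact 2.5. The bounds on $\Sigma$ show that the model is now in $O(1)$-standard position.

Finally, apply Fact 2.5, with fresh samples, to the vector $(\mathrm{He}_\alpha(X)/\sqrt{\alpha!})_{1\le|\alpha|\le D}$. Its covariance is $\preceq O(1)I$ by (6.1). Its mean lists the coefficients of $M_1,\dots,M_D$ in the orthonormal basis $x^\alpha/\sqrt{\alpha!}$. ∎

From now on we use the new coordinates, and we enlarge $B$ so that the model is in $B$-standard position. Let $\mathrm{Res}(\theta,\mu,S)$ be the norm of the tuple
$$\big((\Phi_m(\theta,\mu,S)-T_m)_{m\le D},\ (\sqrt\epsilon\,\mu_i)_i,\ (\sqrt\epsilon\,S_i)_i\big).$$
The true parameters have residual $O(\sqrt\epsilon)$. Conversely, parameters with residual $O(\sqrt\epsilon)$ have norm $O(1)$.

### 6.2 Keeping the Covariances Positive Definite

**Proposition 6.2.** Let $Z$ consist of a sufficiently large constant number of random points and equally many standard real Gaussian points. With probability at least $0.97$, there are $\mu_i'\in W_1(Z)$ and $S_i'\in W_2(Z)$ with
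$$\mathrm{Res}(\theta,\mu',S')=O(\sqrt\epsilon)\qquad\text{and}\qquad I+S_i'\succeq\tfrac3{4B}I .$$

*Proof.* We follow the proof of Theorem 4.2, starting from the true parameters and using only Lemma 3.4. Each phase has a bounded number of steps. We give each step enough random points that its phase fails with probability at most $0.01$. By Lemma 3.4(1), moving the current free form by at most $C\rho$ multiplies the residual by a factor that depends only on $D$. Let $\nu=1/(12B)$.

**Quadratic Phase.** There are $k$ steps. Let $q$ be the free quadratic form being eliminated. Each current $S_i$ equals $c_iq$ plus terms not involving $q$, for a scalar $c_i$. If all $c_i$ vanish, replace $q$ by zero.

Otherwise, Lemma 3.4 gives an $e$ with $\|e\|\le C\rho$ such that $q-e$ is a combination of simpler terms. Both $q$ and $q-e$ give residual $O(\sqrt\epsilon)$. Hence $S_i$ and $S_i-c_ie$ both have norm $O(1)$, and so $|c_i|\|e\|_F=O(1)$.

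Let $e_J$ be the part of the spectral decomposition of $e$ given by its $J$ eigenvalues of largest absolute value. Replace $q$ by $q-e+e_J$, and add the corresponding eigenvectors to the free linear forms. Since $\|e-e_J\|\le\|e\|$, the residual remains $O(\sqrt\epsilon)$, with a constant independent of $J$. Each $S_i$ moves by at most $|c_i|\|e\|_F/\sqrt J$ in operator norm. For a large enough constant $J$, the total movement over the phase is at most $\nu$.

**Separating the Tails.** At this point $S_i=K_i+Q_i$, where $K_i$ is a linear combination of known quadratic forms, and $Q_i$ is a quadratic expression in $O(1)$ free and known linear forms. So $K_i$ is within Frobenius distance $O(1)$ of a matrix of rank $O(1)$.

Now reveal the real Gaussian points $g$. Since $\tau_g^1K=2Kg$ for a quadratic form $K$, the vectors $K_ig$ lie in the span of the known linear forms. Let $\Pi_0$ project onto the span of these vectors. By Fact 2.7 and Markov's inequality, with probability at least $0.99$ we have $\|(I-\Pi_0)K_i\|_{\rm op}\le\nu/2$ for all $i$.

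Then $N_i=K_i-\Pi_0K_i\Pi_0$ has operator norm at most $\nu$. The remainder $L_i=S_i-N_i$ is a quadratic expression in free and known linear forms, and
$$L_i\succeq-\lambda I,\qquad\lambda=1-1/B+2\nu>0.\tag{6.2}$$

**Linear Phase.** Let $q$ be a free linear form. After drawing the points for this step, let $\Pi$ project onto the span of the known linear forms and the other free forms. Replace $q$ by $\Pi q$.

If the residual tuple does not depend on $q$, this costs nothing. Otherwise, Lemma 3.4(2) puts $q$ within $C\rho$ of that span, so the residual grows by a constant factor. All other linear forms in $L_i$ are fixed by $\Pi$. The replacement therefore turns $L_i$ into $\Pi L_i\Pi$, which still satisfies (6.2), and it leaves $N_i$ unchanged.

After $O(1)$ steps there are no free forms. The residual is $O(\sqrt\epsilon)$, and $I+S_i\succeq(1/B-3\nu)I=\frac3{4B}I$. ∎

### 6.3 Algorithm and Analysis

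> **Algorithm 6.3 (Robustly Learning a Latent Gaussian Model).**
>
> **Input:** The parameter $\epsilon$ and corrupted samples.
>
> **Output:** A model $\widehat{\mathcal M}$ with the given priors.
>
> **Operation:**
> 1. **Moment Estimation:** Change coordinates and compute $T_1,\dots,T_D$ by Lemma 6.1.
> 2. **Random Collapsing:** Draw $Z$ as in Proposition 6.2, and compute $W_1(Z)$ and $W_2(Z)$.
> 3. **Search:** Enumerate a $\sqrt\epsilon$-net of the parameters with $\theta\in\Delta_k$, $\mu_i\in W_1(Z)$, $S_i\in W_2(Z)$ and norm at most a large constant. Among the net points with all $I+S_i\succeq I/(2B)$, choose one of least residual. Output its model in the original coordinates.

*Proof of Theorem 1.7.* The search space has dimension $O(1)$, so the net has $\epsilon^{-O(1)}$ points and the algorithm runs in polynomial time. With probability at least $0.9$, Lemma 6.1 and Proposition 6.2 both succeed.

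By Fact 2.1, the residual is $O(1)$-Lipschitz on bounded sets. The net point nearest to the solution in Proposition 6.2 is therefore feasible and has residual $O(\sqrt\epsilon)$. Hence the chosen point $(\hat\theta,\hat\mu,\hat S)$ satisfies
$$\|\Phi_m(\theta,\mu,S)-\Phi_m(\hat\theta,\hat\mu,\hat S)\|=O(\sqrt\epsilon)\qquad\text{for all }m\le D.$$

Apply Theorem 1.5 to these $D$ differences, with both parameter settings as unknowns and $\Theta=\Delta_k\times\Delta_k$. For some $c>0$, we obtain two parameter settings with identical $M_1,\dots,M_D$. One is within $O(\epsilon^c)$ of the true parameters, and the other is within $O(\epsilon^c)$ of the output. For small $\epsilon$, all their covariances are $\succeq I/(4B)$. They thus define models $\mathcal M'$ and $\widehat{\mathcal M}'$, and these are the same distribution by the choice of $D$.

Two Gaussians with covariances $\succeq I/(4B)$ have total variation distance $O(\|\mu-\mu'\|_2+\|\Sigma-\Sigma'\|_F)$; see [BDJ+22, Section 6.1]. Couple the latent variables, which costs at most the $\ell_1$ distance between the weights, and use $\mathbb E_{\pi_j}|\phi|=O(1)$. This gives $d_{\rm TV}(\mathcal M,\mathcal M')=O(\epsilon^c)$ and $d_{\rm TV}(\widehat{\mathcal M},\widehat{\mathcal M}')=O(\epsilon^c)$. The triangle inequality completes the proof. ∎
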